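# A Short Convergence Proof for the Bounded NE/SQP Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary, self-contained convergence proof for the NE/SQP method applied to a bounded nonlinear complementarity problem with a continuously differentiable function $f$. Every s-regular limit point of the iterates is a solution. If that point is also b-regular, and the method uses zero rows in place of gradients only finitely often, then the whole sequence converges to it Q-superlinearly. If moreover $\nabla f$ is Lipschitzian near the point, the rate is Q-quadratic. This is the main theorem of Gabriel's 1995 preprint, with three corrections to the hypotheses of its rate assertion. Examples show that the assertion is false if any one of the corrections is omitted.

**Key Words:** Nonlinear complementarity problem, NE/SQP, Gauss–Newton method, quadratic convergence.

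## 1 Introduction

In [5, Theorem 4.15], Gabriel stated a convergence theorem for an NE/SQP method for the *upper bounded nonlinear complementarity problem* (UBNCP). It asserts that a regular limit point of the iterates is a solution, and that the rate is Q-quadratic under a local Lipschitz condition. NE/SQP is due to Pang and Gabriel [8], and the bounded version to Pang and Qi [9]. Billups and Ferris [1] extended NE/SQP to mixed complementarity problems.

The proof in [5] uses semismoothness, upper subgradients, the Michel–Penot subdifferential, and a case analysis over seven index sets. It also takes four substantial facts from [9]: the limit point is a solution, the whole sequence converges, unit steps are eventually accepted, and the new error is bounded by a linearization error.

In this paper we prove all of these facts, and the quadratic rate, from two inequalities. The first, Lemma 3.3, bounds the merit function by a smooth function on the whole box. The second is the optimality condition of the subproblem. Testing it at the current iterate gives descent, testing it along the direction supplied by s-regularity gives a solution, and testing it at that solution gives the rate.

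The assertion that the limit point is a solution is proved as printed, and with one hypothesis fewer. **The rate assertion is false as printed**, and we prove it with the following corrections.

1. The gb-regularity condition of [5] omits the indices with $f_i(x)=0$, which makes it vacuous at every solution. Restoring them gives the usual b-regularity.
2. When $f_i(x^k)=0$, the method of [5] puts a zero row in its subproblem. This may be allowed only finitely often. One can always use the row $\nabla f_i(x^k)^T$ instead.
3. The Lipschitz condition must be imposed on $\nabla f$, rather than on $f$.

Section 5 shows that none of the three can be omitted, even if the other two are made. These remarks concern the 1995 preprint. We have not compared later versions, and we make no claim against the original statements in [9].

Several of our ideas are known. Treating a piecewise smooth Newton step as a Newton step for one smooth selection goes back to Kojima and Shindo [7]. Globalization under the assumption that every selection majorizes the residual appears in Fischer, Herrich, Izmailov, and Solodov [4]. Dorovskikh, Izmailov, and Uskov [3] study a constrained piecewise Gauss–Newton method with a line search and safeguarding gradient steps. Our line search and local estimates are of the standard kind, and (12) below is a version of the estimate that [5] takes from [9].

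What we add is twofold. Majorization, which can fail for the UBNCP, holds up to a harmless quadratic term. Compactness of the box then makes the descent estimate uniform over all iterations, so that no nonsingularity condition is needed in the global analysis.

## 2 The Upper Bounded Nonlinear Complementarity Problem

Fix $a\in R^n$ with $a>0$, and put $X=[0,a]$. Throughout, $f$ maps an open set containing $X$ into $R^n$ and is continuously differentiable, with Jacobian $\nabla f$. Norms are Euclidean, $t_+=\max(t,0)$, and $t_-=\max(-t,0)$.

A point $x\in X$ solves the UBNCP if some $v\ge0$ satisfies

$$f(x)+v\ge0,\qquad x^T(f(x)+v)=0,\qquad v^T(a-x)=0. \tag{1}$$

The residual and merit function of [5] are

$$H(x)=\min(x,f(x)_+)+\min(a-x,f(x)_-),\qquad \theta(x)=\tfrac12\|H(x)\|^2. \tag{2}$$

Both $f$ and $H$ are Lipschitzian on $X$. For $x\in X$ we have

$$H_i(x)=\begin{cases}\min(x_i,f_i(x))&\text{if } f_i(x)\ge0,\\ \min(a_i-x_i,-f_i(x))&\text{if } f_i(x)\le0.\end{cases} \tag{3}$$

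In particular, $0\le H_i\le|f_i|$ on $X$.

**Lemma 2.1** *A point $x\in X$ solves the UBNCP if and only if $H(x)=0$.*

**Proof.** By (3), $H(x)=0$ means that $f_i(x)>0$ forces $x_i=0$, and $f_i(x)<0$ forces $x_i=a_i$. These implications follow from (1). Conversely, they give (1) with $v=f(x)_-$. $\square$

## 3 Smooth Selections

**Definition 3.2** *A* selection *$G=(g_1,\dots,g_n)$ is obtained by choosing one line of the following table for each $i$. It is* admissible *at $x\in X$ if all the corresponding conditions hold. It is* null *if the last line is chosen for some $i$.*

| $g_i(y)$ | condition at $x$ |
|---|---|
| $y_i$ | $x_i\le f_i(x)$ |
| $a_i-y_i$ | $a_i-x_i\le -f_i(x)$ |
| $f_i(y)$ | $0\le f_i(x)\le x_i$ |
| $-f_i(y)$ | $0\le -f_i(x)\le a_i-x_i$ |
| $0$ | $f_i(x)=0$ |

There are finitely many selections, and each is continuously differentiable and admissible on a closed set. At every $x\in X$, some non-null selection is admissible. By (3), $G(x)=H(x)$ whenever $G$ is admissible at $x$.

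The next lemma is the key to the global analysis.

**Lemma 3.3** *If $G$ is admissible at $x\in X$, then*

$$\|H(y)\|^2\le\|G(y)\|^2+\|f(y)-f(x)\|^2\qquad\text{for all } y\in X. \tag{4}$$

**Proof.** If $f_i(x)f_i(y)\le0$, then $H_i(y)\le|f_i(y)|\le|f_i(y)-f_i(x)|$. Otherwise $f_i(x)$ and $f_i(y)$ have the same strict sign. Then $g_i(y)$ is one of the two arguments of the minimum defining $H_i(y)$ in (3), so $H_i(y)\le g_i(y)$. Square and sum over $i$. $\square$

We need Clarke's subdifferential only because s-regularity is defined through it. For a locally Lipschitzian function $\psi$, it is the nonempty set [2, Section 2.1]

$$\partial\psi(x)=\{b: b^Tu\le\psi^o(x,u)\text{ for all }u\},\qquad \psi^o(x,u)=\limsup_{y\to x,\ t\downarrow0}\frac{\psi(y+tu)-\psi(y)}{t}.$$

**Lemma 3.4** *If $G$ is admissible at $x\in X$ and $H_i(x)>0$, then $\nabla g_i(x)\in\partial|H_i|(x)$.*

**Proof.** Here $f_i(x)\ne0$. Suppose that $f_i(x)>0$; the other case is symmetric. For all $y\in R^n$ near $x$,

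$$0<H_i(y)=\min(y_i,f_i(y))+\min(a_i-y_i,0)\le g_i(y),$$

and $H_i(x)=g_i(x)$. Taking $y=x-tu$ in the upper limit gives

$$|H_i|^o(x,u)\ge\lim_{t\downarrow0}\frac{g_i(x)-g_i(x-tu)}{t}=\nabla g_i(x)^Tu. \qquad\square$$

## 4 The Upper Bounded NE/SQP Method

**Algorithm 4.5 Upper Bounded NE/SQP**

**Step 0.** (Initialization) Choose $\rho,\sigma\in(0,1)$ and $x^0\in X$, and set $k=0$.

**Step 1.** (Direction) Choose a selection $G_k$ admissible at $x^k$. Put $H^k=H(x^k)$ and $B_k=\nabla G_k(x^k)$, and let $d^k$ be any solution of

$$\text{minimize}_{\,d}\ \ \tfrac12\|H^k+B_kd\|^2\qquad\text{subject to}\quad x^k+d\in X. \tag{5}$$

Stop if the optimal value equals $\theta(x^k)$.

**Step 2.** (Step length) Put $z_k=\frac12\|B_kd^k\|^2$. Let $\tau_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ such that

$$\theta(x^k+td^k)\le\theta(x^k)-\sigma tz_k. \tag{6}$$

Set $x^{k+1}=x^k+\tau_kd^k$, increase $k$ by one, and return to Step 1.

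**Remark:** If $f_i(x^k)\ne0$, the possible $i$th rows of $B_k$ are exactly those listed in [5, Lemma 4.10]. If $f_i(x^k)=0$, the rule of [5] takes the last line of the table. Hence every run of [5, Algorithm 4.12] is a run of Algorithm 4.5. Note also that Step 2 is reached only if $z_k>0$ and $H^k\neq0$.

**Definition 4.6** *A point $x\in X$ is* s-regular *if, for every choice of $b_i\in\partial|H_i|(x)$, $i=1,\dots,n$, there is a vector $u$ such that $x+\varepsilon u\in X$ for all small $\varepsilon>0$ and*

$$H_i(x)+b_i^Tu\le0\qquad\text{whenever } H_i(x)\ne0.$$

**Definition 4.7** *A point $x\in X$ is* b-regular *if the principal submatrix $\nabla_\alpha f_\alpha(x)$ is nonsingular for every nonempty index set $\alpha$ with*

$$\{i:x_i-a_i<f_i(x)<x_i\}\subseteq\alpha\subseteq\{i:x_i-a_i\le f_i(x)\le x_i\}. \tag{7}$$

**Remark:** Definition 4.6 is that of [5]. At a solution, (7) reads $\{i:0<x_i<a_i\}\subseteq\alpha\subseteq\{i:f_i(x)=0\}$, which is the usual condition; see [6, 8]. The gb-regularity of [5, Definition 4.13] results from deleting the indices with $f_i(x)=0$ from both sets in (7). At a solution, this leaves both sets empty.

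We now state the main result.

**Theorem 4.8** *Let $x^*$ be an s-regular limit point of an infinite sequence $\{x^k\}$ generated by Algorithm 4.5.*

**(a)** *The point $x^*$ solves the UBNCP.*

**(b)** *Suppose also that $x^*$ is b-regular and that $G_k$ is null for only finitely many $k$. Then $\tau_k=1$ for all large $k$, and $\{x^k\}$ converges to $x^*$ Q-superlinearly.*

**(c)** *If, in addition to the hypotheses of* (b), *$\nabla f$ is Lipschitzian near $x^*$, then*

$$\limsup_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|^2}<\infty.$$

**Proof.** The optimality condition for (5) is

$$(H^k+B_kd^k)^TB_k(y-x^k-d^k)\ge0\qquad\text{for all } y\in X. \tag{8}$$

Taking $y=x^k$, and then applying the Cauchy–Schwarz inequality, we obtain

$$(H^k)^TB_kd^k\le-2z_k\qquad\text{and}\qquad z_k\le\theta(x^k). \tag{9}$$

**(a)** Since $X$ is compact, the directions $d^k$ are bounded, and the finitely many functions $\frac12\|G\|^2$ have uniformly continuous gradients on $X$. At $x^k$, the function $\frac12\|G_k\|^2$ has value $\theta(x^k)$ and gradient $B_k^TH^k$. For $x=x^k$ and $y=x^k+td^k$, the last term of (4) is $O(t^2)$, uniformly in $k$. Thus (4), the mean value theorem, and (9) give

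$$\theta(x^k+td^k)\le\theta(x^k)-2tz_k+t\,\omega(t),\qquad0<t\le1, \tag{10}$$

where $\omega$ does not depend on $k$ and $\omega(t)\to0$ as $t\downarrow0$. In particular, the search in Step 2 is finite.

Given $\delta>0$, fix $t=\rho^m$ with $\omega(t)\le\delta$. Whenever $z_k\ge\delta$, this $t$ satisfies (6), so $\tau_k\ge t$ and $\theta$ decreases by at least $\sigma t\delta$. Since $\{\theta(x^k)\}$ is nonincreasing and nonnegative, this happens only finitely often. Hence $z_k\to0$, that is, $B_kd^k\to0$.

Choose a subsequence converging to $x^*$ on which $G_k$ is a fixed selection $G$. Then $G$ is admissible at $x^*$, and the limit of (8) along this subsequence is

$$H(x^*)^T\nabla G(x^*)(y-x^*)\ge0\qquad\text{for all }y\in X.$$

By Lemma 3.4 and s-regularity, there is a feasible direction $u$ at $x^*$ with $\nabla g_i(x^*)^Tu\le-H_i(x^*)$ whenever $H_i(x^*)>0$. Taking $y=x^*+\varepsilon u$ yields

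$$0\le H(x^*)^T\nabla G(x^*)u\le-\|H(x^*)\|^2.$$

Therefore $H(x^*)=0$, and Lemma 2.1 applies.

**(b)** Let $G$ be a non-null selection admissible at $x^*$. Then $G(x^*)=0$ by (a). The set $\alpha$ of indices for which $G$ uses $\pm f_i$ satisfies (7) at $x^*$, and the other rows of $\nabla G(x^*)$ are the signed coordinate vectors $\pm e_i^T$. Hence $\nabla G(x^*)$ is nonsingular by b-regularity.

Choose $c$ larger than all the resulting norms $\|\nabla G(x^*)^{-1}\|$. Let $L$ be a Lipschitz constant for $H$ on $X$, and choose $\eta\in(0,\frac12]$ with $2cL\eta\le\sqrt{1-\sigma}$.

The admissibility sets are closed and finite in number, so every selection admissible at a point sufficiently near $x^*$ is admissible at $x^*$. By continuous differentiability, there is therefore a ball $N$ centered at $x^*$ such that, whenever $x^k\in N$ and $G_k$ is non-null, the Taylor remainder

$$r^k=H^k+B_k(x^*-x^k)=G_k(x^k)+\nabla G_k(x^k)(x^*-x^k)-G_k(x^*)$$

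and the matrix $B_k$ satisfy

$$\|B_k^{-1}\|\le c,\qquad c\|r^k\|\le\eta\|x^k-x^*\|. \tag{11}$$

Since $x^*$ is a limit point, we can take $k$ beyond the last null selection with $x^k\in N$. Put $w=x^k+d^k-x^*$. For $y=x^*$, inequality (8) reads $(r^k+B_kw)^TB_kw\le0$, whence $\|B_kw\|\le\|r^k\|$. By (11),

$$\|x^k+d^k-x^*\|\le c\|r^k\|\le\eta\|x^k-x^*\|. \tag{12}$$

Also $x^k-x^*=B_k^{-1}(H^k-r^k)$, so (11) and $\eta\le\frac12$ give $\|x^k-x^*\|\le2c\|H^k\|$. Consequently

$$\|H(x^k+d^k)\|\le L\|w\|\le2cL\eta\|H^k\|\le\sqrt{1-\sigma}\,\|H^k\|.$$

Together with (9), this gives

$$\theta(x^k+d^k)\le(1-\sigma)\theta(x^k)\le\theta(x^k)-\sigma z_k.$$

Thus $\tau_k=1$, and (12) shows that $x^{k+1}\in N$ and that the distance to $x^*$ is at least halved. By induction the same holds at every later iteration, so $x^k\to x^*$. As there are finitely many selections, $\|r^k\|=o(\|x^k-x^*\|)$, and (12) gives the superlinear rate.

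**(c)** If $\nabla f$ has Lipschitz constant $\gamma$ near $x^*$, then so does every $\nabla G$. Hence $\|r^k\|\le\frac\gamma2\|x^k-x^*\|^2$ for large $k$, and (12) gives

$$\|x^{k+1}-x^*\|\le\frac{c\gamma}{2}\|x^k-x^*\|^2. \qquad\square$$

## 5 Examples

Each example below is a run of the method of [5] that satisfies all the printed hypotheses of [5, Theorem 4.15] but does not converge Q-quadratically. Each also satisfies two of the three corrections listed in Section 1.

We take $\sigma=\frac12$, $a=(2,\dots,2)$, and $x^*=(1,\dots,1)$. In each case $f(x^*)=0$, so $x^*$ is a solution and is vacuously s-regular and gb-regular. The iterates satisfy $|f_i(x^k)|<\min(x_i^k,2-x_i^k)$, so $H_i(x^k)=|f_i(x^k)|$. The optimal value of (5) is zero, so $z_k=\theta(x^k)$, and the unit step is accepted exactly when it at least halves $\theta$.

**Example 5.9 (Regularity)** Let $n=1$, $f(x)=(x-1)^2$, and $x^0=\frac54$. Write $s_k=x^k-1$. The subproblem gives $d^k=-s_k/2$, and the unit step multiplies $\theta$ by $\frac1{16}$. Hence $s_{k+1}=s_k/2$, and convergence is only linear. No zero row occurs and $f'$ is Lipschitzian, but $x^*$ is not b-regular.

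**Example 5.10 (Zero rows)** Let $n=2$ and

$$f(x)=A(x-x^*),\qquad A=\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad x^0=\left(\tfrac{15}{16},\tfrac{19}{16}\right).$$

Then $x^*$ is b-regular, $\nabla f$ is constant, and $f(x^0)=\frac12e_2$.

Suppose that $f(x^k)=se_j$ with $0<|s|\le\frac12$, and let $i$ be the other index. Then $\|x^k-x^*\|=|s|\sqrt{10}/8$. The rule of [5] makes row $i$ of $B_k$ zero, and the solution of (5) with least norm is $d^k=-\frac{s}{10}Ae_j$. It gives

$$f(x^k+d^k)=-\tfrac35se_i.$$

The unit step multiplies $\theta$ by $\frac9{25}$ and is accepted. By induction, $\|x^{k+1}-x^*\|=\frac35\|x^k-x^*\|$ for all $k$.

**Example 5.11 (The Lipschitz condition)** Let $n=1$, $f(x)=(x-1)+|x-1|^{3/2}$, and $x^0=\frac54$. Then $f$ is continuously differentiable and Lipschitzian on $X$, and $x^*$ is b-regular because $f'(1)=1$. With $s_k=x^k-1>0$, the unit step gives

$$s_{k+1}=\frac{s_k^{3/2}}{2+3\sqrt{s_k}}\in\left(0,\frac{s_k}{3}\right).$$

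It multiplies $\theta$ by at most $\frac19$ and is accepted. No zero row occurs, yet

$$\frac{s_{k+1}}{s_k^2}=\frac1{2\sqrt{s_k}+3s_k}\to\infty.$$

**Remark:** The corrections supply what the argument in [5] uses tacitly. Its imported inequality [5, (9)] fails in Examples 5.9 and 5.10. Its final step needs a second-order Taylor remainder, which is unavailable in Example 5.11.

## 6 Conclusions

We have derived the convergence theory of the bounded NE/SQP method from the majorization (4) and the optimality condition (8). For continuously differentiable $f$, s-regularity alone makes a limit point a solution. If the point is also b-regular, $\nabla f$ is Lipschitzian near it, and zero rows are eventually avoided, then the whole sequence converges to it Q-quadratically. The examples show that none of these three further hypotheses can be dropped.
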